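\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\var{\mbox{\rm Var}}
\def\bbe{\mathbb E}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}[lem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Iterated Jackknives And The Tensorization Deficit Of $\Phi$-Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the jackknife bias of the $\Phi$-entropy of a non-negative function of $n$ independent random variables, i.e., the deficit in the tensorization inequality. For $\Phi(x)=x^p$, $1<p<2$, we determine this bias up to factors depending only on $p$, and we bound it by a constant multiple of the second iterated jackknife. Among the $\Phi$ on $(0,\infty)$ with $1/\Phi''$ concave, and up to replacing $\Phi''$ by a comparable function, such a dimension-free bound holds if and only if $x\log x$ is not a limit of rescalings of $\Phi$. At orders three and higher, the corresponding control of the remainder holds only for the variance.
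\end{abstract}

\section{Introduction}

Many moment and concentration inequalities for a function $S$ of independent random variables $X_1,\dots,X_n$ start from the tensorization of a $\Phi$-entropy,
$$H_\Phi(S):=\bbe\,\Phi(S)-\Phi(\bbe S).$$
The question addressed here is how much is lost in this step, and whether the loss can be read off from the dependence of $S$ on two variables at a time.

Let us begin with what is known. Call a $C^2$ function $\Phi$ on $(0,\infty)$ \emph{admissible} if $\Phi''>0$ and $1/\Phi''$ is concave. The basic examples are $x\log x$ and $x^p$, $1<p\le2$. For admissible $\Phi$, Lata\l a and Oleszkiewicz \cite{LO} (see also \cite{BBLM}, \cite{Ch}) proved that
\begin{equation}\label{tens}
H_\Phi(S)\le \bbe J_1,
\end{equation}
where $J_1$ is the sum over $i$ of the $\Phi$-entropies of $S$ in the single variable $X_i$. For $\Phi(x)=x^2$ this is the Efron-Stein inequality \cite{ES}, and we keep the name \emph{bias} for $\bbe J_1-H_\Phi(S)$.

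For the variance, the bias is well understood. Houdr\'e \cite{H}, in the symmetric iid case, and Bousquet and Houdr\'e \cite{BH}, in general, iterated the jackknife to obtain statistics $J_2,\dots,J_n$ (see also \cite{BGS}). They showed that the partial sums of $\sum_k(-1)^{k+1}\bbe J_k/k!$ lie alternately above and below $\var\,S$. In particular,
\begin{equation}\label{varcase}
0\le \bbe J_1-\var\,S\le\frac12\,\bbe J_2.
\end{equation}
They asked whether these inequalities have $\Phi$-entropic counterparts \cite[Remark 2.2 (iv)]{BH}. Deslandes and Houdr\'e \cite{DH} then introduced the iterated $\Phi$-entropies. They showed that those of order two are non-negative for admissible $\Phi$, but that the higher order positivity, on which the proof of \eqref{varcase} rests, is essentially special to the variance.

We show that \eqref{varcase} nevertheless survives, with a constant independent of $n$ and of the laws of the $X_i$. For $\Phi(x)=x^p$, $1<p<2$, and every non-negative $S\in L^p$,
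\begin{equation}\label{main}
0\le \bbe J_1-H_\Phi(S)\le C_p\,\bbe J_2 .
\end{equation}
This is deduced from a formula for the order of magnitude of the bias. If $\bbe S=1$, and if $T_I$, $I\subset\{1,\dots,n\}$, are the Hoeffding terms of $T=S^{p/2}$, then, up to factors depending only on $p$,
\begin{equation}\label{formula}
\bbe J_1-H_\Phi(S)\asymp\sum_{|I|\ge2}(|I|-1)\,\bbe T_I^2+\sum_{i<j}e_ie_j,
\end{equation}
where $e_i=\bbe\min(T_i^2,|T_i|^{2/p})$ (Theorem~\ref{power}). The first sum is the Efron-Stein bias of $T$, while the second has no counterpart for the variance. A dimension-free stability theorem for \eqref{tens}, with the optimal exponent, follows.

Next, we turn to general $\Phi$. The inequality \eqref{main} extends to every $C^4$ function $\Phi$ such that $(1/\Phi'')^\gamma$ is concave for some $\gamma>1$, under a regularity condition on $\Phi^{(4)}$ (Theorem~\ref{general}). It is false for $x\log x$, and this is the only obstruction in the following sense. An admissible $\Phi$ has a second derivative comparable to that of an admissible function satisfying \eqref{main} if and only if no sequence of rescalings of $\Phi$ converges to $x\log x$ (Theorem~\ref{charac}). Finally, for non-quadratic admissible $\Phi$ and $k\ge3$, the remainder of order $k$ can be non-zero while $\bbe J_k=0$ (Theorem~\ref{higher}).

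The closest relatives of \eqref{formula} known to us are Gaussian. They are the refinements of Beckner's inequalities in \cite{AD} and the stability estimates of \cite{BDS}, where a quartic term in the linear part also appears. Those results rely on diffusion semigroups. Here the main step is a two-sided estimate for functions of two arbitrary independent variables, which is then applied to blocks of variables.

\section{Iterated $\Phi$-Entropies}

In all that follows, $X_1,\dots,X_n$ are independent, with values in arbitrary measurable spaces, and $S=S(X_1,\dots,X_n)$. When $\Phi(x)=x^p$, $S$ is any non-negative element of $L^p$. For other $\Phi$, $S$ takes its values in a compact subset of $(0,\infty)$, on which no constant depends. For $A\subset\{1,\dots,n\}$, $\bbe^{(A)}$ denotes integration in the variables $X_i$, $i\in A$. As in \cite{DH}, let $H^{(i)}S:=\bbe^{(i)}\Phi(S)-\Phi(\bbe^{(i)}S)$ and, for distinct indices,
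\begin{equation}\label{iter}
H^{(i_1,\dots,i_k)}S:=\bbe^{(i_1)}H^{(i_2,\dots,i_k)}S-H^{(i_2,\dots,i_k)}\bbe^{(i_1)}S .
\end{equation}
Thus
\begin{equation}\label{moeb}
\bbe H^{(I)}S=\sum_{A\subset I}(-1)^{|A|}\,\bbe\,\Phi(\bbe^{(A)}S).
\end{equation}
Set also
$$J_k:=k!\sum_{|I|=k}H^{(I)}S,\qquad K_1:=\sum_{i=1}^nH_\Phi\big(\bbe(S\mid X_i)\big).$$
None of these quantities changes when an affine function is added to $\Phi$.

For disjoint sets $A$ and $B$, let
$$\Delta(A,B):=\bbe\left[\Phi(S)-\Phi(\bbe^{(A)}S)-\Phi(\bbe^{(B)}S)+\Phi(\bbe^{(A\cup B)}S)\right].$$
This is the iterated $\Phi$-entropy of order two in the two block variables $X_A$ and $X_B$, averaged over the remaining variables. It is non-negative for admissible $\Phi$, since $H_\Phi$ is then a convex functional \cite{LO}. From the definitions, and by telescoping for the first identity,
\begin{align}
\bbe J_1-H_\Phi(S)&=\sum_j\Delta(\{1,\dots,j-1\},\{j\}),\label{id1}\\
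\bbe J_1-K_1&=\sum_j\Delta(\{j\}^c,\{j\}),\label{id2}\\
\bbe J_2&=\sum_{i\ne j}\Delta(\{i\},\{j\}).\label{id3}
\end{align}
The $j$th term of \eqref{id2} exceeds that of \eqref{id1} by $\Delta(\{j+1,\dots,n\},\{j\})$, computed for the function $\bbe^{(1,\dots,j-1)}S$. Hence $K_1\le H_\Phi(S)\le\bbe J_1$. Moreover, applying \eqref{tens} conditionally in the block $A$, then in the block $A^c$, and adding, we get
\begin{equation}\label{cut}
\Delta(A,A^c)\le\bbe J_1-H_\Phi(S).
\end{equation}

In the rest of this section and in the next one, $\Phi(x)=x^p$, $1<p<2$, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. Let
$$q:=2/p\in(1,2),\qquad \theta(u):=\min(u^2,|u|^q).$$
We repeatedly use the bound $\theta(u+v)\le4\theta(u)+4\theta(v)$, as well as
\begin{equation}\label{norm}
\|Y\|_q^2\lesssim\bbe\,\theta(Y)\le4,\qquad\mbox{whenever }\|Y\|_q\le2 .
\end{equation}
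The latter holds because splitting $Y$ according to whether $|Y|\le1$ gives $\|Y\|_q\le(\bbe\theta(Y))^{1/2}+(\bbe\theta(Y))^{1/q}$.

The expression \eqref{moeb} involves cancellations. Our first lemma provides, at order two, a non-negative integrand of known size.

\begin{lem}\label{point}
For $z,a,b\ge0$, let
\begin{align*}
D(z,a,b):={}&z^p-pz(a^{p-1}+b^{p-1}-1)\\
&+(p-1)(a^p+b^p-1)+p(p-1)(a-1)(b-1).
\end{align*}
Then
$$D(z,a,b)\asymp\big(z^{p/2}-a^{p/2}-b^{p/2}+1\big)^2+\theta(a^{p/2}-1)\,\theta(b^{p/2}-1).$$
\end{lem}

\begin{proof}
Let $r=p/(p-1)>2$, $u=a^{p-1}$, $v=b^{p-1}$ and $y=u+v-1$. Then $a=u^{r-1}$, $a^{p/2}=u^{r/2}$, and
$$\theta(a^{p/2}-1)\asymp w(u):=(u-1)^2(1+u)^{r-3}.$$
Write $D=D_1+(p-1)D_2$, where
\begin{align*}
D_1&=z^p-pzy+(p-1)y_+^r,\\
D_2&=u^r+v^r-1-y_+^r+p(u^{r-1}-1)(v^{r-1}-1).
\end{align*}
For $k>0$, $\xi>0$ and real $\zeta$, we have, with a constant depending on $k$,
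\begin{equation}\label{elem}
|\xi^k-\zeta_+^k|\lesssim|\xi-\zeta|\max(\xi,\zeta)^{k-1},
\end{equation}
and the reverse inequality also holds if $\zeta\ge0$.

First, we show that $D_2\asymp w(u)w(v)$. Since $D_2$ vanishes when $u=1$ or $v=1$,
$$D_2=r(r-1)\int_1^u\!\!\int_1^v\left((st)^{r-2}-(s+t-1)_+^{r-2}\right)dt\,ds .$$
Now $st-(s+t-1)=(s-1)(t-1)$, so the integrand has the sign of $(u-1)(v-1)$. Thus $D_2/(r(r-1))$ is the integral of its absolute value over the rectangle. The maximum of $st$ and $s+t-1$ lies between $st$ and $(1+s)(1+t)$. By \eqref{elem}, the absolute value is therefore
$$\lesssim|s-1||t-1|\left((st)^{r-3}+(1+s)^{r-3}(1+t)^{r-3}\right).$$
As $r-3>-1$, integrating gives $D_2\lesssim w(u)w(v)$. For $s,t\ge1/2$, we have $0\le s+t-1\le2st$, and so the absolute value is $\gtrsim|s-1||t-1|(st)^{r-3}$. Integrating over this part of the rectangle gives $D_2\gtrsim w(u)w(v)$.

Next, let $Z=y_+^{r/2}-u^{r/2}-v^{r/2}+1$. We claim that $Z^2\lesssim w(u)w(v)$. By symmetry, assume that $u\le v$. If $u\le2$, then by \eqref{elem},
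\begin{align*}
|Z|&=\frac r2\left|\int_1^v\left((t+u-1)_+^{r/2-1}-t^{r/2-1}\right)dt\right|\\
&\lesssim|u-1|\left|\int_1^v\left(t^{r/2-2}+(1+t)^{r/2-2}\right)dt\right|\\
&\lesssim|u-1||v-1|(1+v)^{r/2-2},
\end{align*}
which suffices. If $2\le u\le v$, then $|Z|\lesssim uv^{r/2-1}$, and $Z^2\lesssim uv^{r-1}\le(uv)^{r-1}$. This proves the claim.

Finally, if $y\ge0$, then $D_1\asymp(z^{p/2}-y^{r/2})^2$. Indeed, by homogeneity it is enough to consider $y=1$, where the ratio of the two sides extends to a positive continuous function of $z\in[0,\infty]$. If $y<0$, then $|y|\le(1-u)(1-v)\le1$, so that $|y|^r\lesssim w(u)w(v)$, and Young's inequality gives $z^p\le D_1\le2z^p+(p-1)|y|^r$. In both cases,
$$D\asymp(z^{p/2}-y_+^{r/2})^2+w(u)w(v).$$
By the claim, $y_+^{r/2}$ can be replaced here by $u^{r/2}+v^{r/2}-1$.
\end{proof}

We can now estimate the iterated entropy of a function of two variables.

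\begin{prop}\label{two}
Let $n=2$ and $\bbe S=1$, and let $T=S^{p/2}$ have the Hoeffding decomposition $T=\mu+T_1+T_2+T_{12}$. Then
$$H^{(1,2)}S\asymp\bbe T_{12}^2+\bbe\theta(T_1)\,\bbe\theta(T_2).$$
\end{prop}

\begin{proof}
Let $a_i=\bbe(S\mid X_i)$ and $\alpha_i=a_i^{p/2}$, so that $\alpha_1$ is the $L^q$ norm of $T$ in the variable $X_2$. Set
$$\rho=\bbe T_{12}^2,\qquad e_i=\bbe\theta(T_i),\qquad\eta_i=\bbe\theta(\alpha_i-1).$$
Since $\|T\|_q=\|\alpha_i\|_q=1$, the $e_i$ and the $\eta_i$ are at most $4$. For any non-negative $b=b(X_2)$ in $L^p$, conditioning and independence give
\begin{equation}\label{variat}
\bbe D(S,a_1,b)=H^{(1,2)}S+\bbe\left(a_2^p-pa_2b^{p-1}+(p-1)b^p\right).
\end{equation}
The last term is non-negative, and it vanishes for $b=a_2$.

To prove the lower bound, take $b=a_2$. By Lemma~\ref{point},
$$H^{(1,2)}S\asymp R+\eta_1\eta_2,\qquad R:=\bbe(T-\alpha_1-\alpha_2+1)^2 .$$
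By orthogonality, $R\ge\rho+\sum_i\bbe(T_i-\alpha_i+\bbe\alpha_i)^2$. By \eqref{norm}, $(1-\bbe\alpha_i)^2\le\|\alpha_i-1\|_q^2\lesssim\eta_i$. Hence $e_i\lesssim\eta_i+R$. As the $e_i$ and the $\eta_i$ are bounded, $\rho+e_1e_2\lesssim R+\eta_1\eta_2$.

To prove the upper bound, let $M=\alpha_1-\mu-T_1$. It is non-negative since $\mu+T_1=\bbe(T\mid X_1)$. Define $b$ by
$$b^{p/2}=1+T_2-\bbe M=(1-\bbe\alpha_1)+\bbe(T\mid X_2)\ge0 .$$
Then $T-\alpha_1-b^{p/2}+1=T_{12}-(M-\bbe M)$. So \eqref{variat} and Lemma~\ref{point} give
\begin{equation}\label{three}
H^{(1,2)}S\lesssim\rho+\var\,M+\eta_1\,\bbe\theta(T_2-\bbe M).
\end{equation}
Let $\tau=\|T_2\|_q$, so that $\tau^2\lesssim e_2$, and let $N(t)=\|t+T_2\|_q-t$, $t\ge0$. The function $N$ is convex and $2$-Lipschitz, and $0\le N\le\tau$. In particular, it is non-increasing. Let $\varepsilon=(\bbe^{(2)}T_{12}^2)^{1/2}$, so that $\bbe\varepsilon^2=\rho$, and let $c=\|\mu+T_2\|_q\le1$. The triangle inequality in the variable $X_2$ gives
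\begin{equation}\label{tri}
|M-N(\mu+T_1)|\le\varepsilon,\qquad|\alpha_1-c|\le|T_1|+\varepsilon .
\end{equation}

By the first inequality in \eqref{tri}, $\bbe M\le\tau+\sqrt\rho$, and so $\bbe\theta(T_2-\bbe M)\lesssim e_2+\rho$. By the second one and \eqref{norm},
$$(1-c)^2\le\|\alpha_1-c\|_q^2\lesssim\bbe\theta(\alpha_1-c)\lesssim e_1+\rho,$$
and so $\eta_1\lesssim e_1+\rho$. Since $\eta_1$ and $e_2$ are bounded, the last term of \eqref{three} is $\lesssim e_1e_2+\rho$.

It remains to bound $\var\,M\le2\rho+2\bbe(N(\mu+T_1)-N(\mu))^2$. By convexity, the slope of a chord of $N$ with one end at $\mu$ lies between $(N(\mu)-N(0))/\mu\ge-\tau/\mu$ and $0$. Together with the other properties of $N$, this gives
$$|N(t)-N(\mu)|\le\tau\min\left(1,\frac{2|t-\mu|}{\max(\mu,\tau)}\right),\qquad t\ge0 .$$
If $\max(\mu,\tau)\ge1/4$, then $\var\,M\lesssim\rho+\tau^2\,\bbe\min(1,T_1^2)\lesssim\rho+e_1e_2$. Otherwise, the inequality $1=\|T\|_q\le\mu+\tau+\|T_1\|_q+\sqrt\rho$ forces $e_1+\rho\gtrsim1$. In that case, $\var\,M\lesssim\rho+\tau^2\lesssim\rho+e_2(e_1+\rho)\lesssim\rho+e_1e_2$.
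\end{proof}

Proposition~\ref{two} will also be used conditionally, where the mean $m$ of $S$ is no longer one. For $0<m\le4$, we have $m^{p/2}\theta(u/m^{p/2})\ge\theta(u)/4$. So applying the proposition to $S/m$ shows that, for any mean (the case $m=0$ being trivial),
\begin{equation}\label{anymean}
H^{(1,2)}S\gtrsim\bbe T_{12}^2+{\bf 1}_{\{m\le4\}}\,\bbe\theta(T_1)\,\bbe\theta(T_2).
\end{equation}

\section{The Bias And The Hoeffding Decomposition}

Recall that a square integrable $Y=Y(X_1,\dots,X_n)$ is the orthogonal sum of its Hoeffding terms $Y_I$, where $Y_I$ depends only on $X_I$ and $\bbe^{(i)}Y_I=0$ for $i\in I$. In particular, $Y_i=\bbe(Y\mid X_i)-\bbe Y$.

We need two classical inequalities for independent centered random variables $\xi_i$. The first one \cite{vBE} states that $\bbe|\sum\xi_i|^s\le2\sum\bbe|\xi_i|^s$ for $1\le s\le2$. The second one \cite{Ro} states that $\bbe|\sum\xi_i|^s\le C_s\big((\sum\bbe\xi_i^2)^{s/2}+\sum\bbe|\xi_i|^s\big)$ for $s\ge2$.

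\begin{lem}\label{first}
Let $Y\in L^2$ be such that $\|Y\|_q\le1$. Then, for any $A\subset\{1,\dots,n\}$,
$$\bbe\,\theta\Big(\sum_{i\in A}Y_i\Big)\lesssim\sum_{i\in A}\bbe\theta(Y_i)\lesssim\bbe\,\theta\big(\bbe(Y\mid X_A)-\bbe Y\big)\le4 .$$
\end{lem}

\begin{proof}
For the first inequality, write $Y_i$ as the sum of the centered versions of $Y_i{\bf 1}_{\{|Y_i|\le1\}}$ and $Y_i{\bf 1}_{\{|Y_i|>1\}}$. Bound the sum of the former in $L^2$, and the sum of the latter in $L^q$ by \cite{vBE}.

For the second one, let $e=\sum_{i\in A}\bbe\theta(Y_i)$, $U=\bbe(Y\mid X_A)-\bbe Y$ and $q'=q/(q-1)>2$. Let $\xi_i=\theta(Y_i)/Y_i$, with $0/0=0$, and let $W=\sum_{i\in A}(\xi_i-\bbe\xi_i)$. Both $\xi_i^2$ and $|\xi_i|^{q'}$ are at most $\theta(Y_i)$. Hence, using \cite{Ro},
$$\bbe UW=e,\qquad\bbe W^2\le e,\qquad\bbe|W|^{q'}\lesssim e^{q'/2}+e .$$
As $\|U\|_q\le2$, H\"older's inequality gives $e\lesssim e^{1/2}+e^{1/q'}$. So $e\lesssim1$, and therefore $\bbe|W|^{q'}\lesssim e$. Splitting $U$ according to whether $|U|\le1$, we now get
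$$e\lesssim(\bbe\theta(U))^{1/2}e^{1/2}+(\bbe\theta(U))^{1/q}e^{1/q'},$$
and so $e\lesssim\bbe\theta(U)$. The last inequality is contained in \eqref{norm}.
\end{proof}

Here is our main result.

\begin{thm}\label{power}
Let $\Phi(x)=x^p$, $1<p<2$, and let $S\ge0$ be in $L^p$, with $\bbe S=1$. Let $T=S^{p/2}$, $e_i=\bbe\theta(T_i)$, and
$$V=\sum_{|I|\ge2}(|I|-1)\,\bbe T_I^2,\qquad P=\sum_{i<j}e_ie_j .$$
Then, with constants depending only on $p$,
\begin{equation}\label{chain}
V+P\lesssim\bbe J_1-H_\Phi(S)\le\bbe J_1-K_1\lesssim V+P\lesssim\bbe J_2 .
\end{equation}
Consequently, for every non-negative $S\in L^p$,
\begin{equation}\label{twosided}
\bbe J_1-C_p\,\bbe J_2\le K_1\le H_\Phi(S)\le\bbe J_1 .
\end{equation}
\end{thm}

\begin{proof}
Note that $\|T\|_q=1$, so that $\sum_ie_i\lesssim1$ by Lemma~\ref{first}. Let $\varepsilon_i=\sum_{I\ni i,\,|I|\ge2}\bbe T_I^2$. Then $\sum_i\varepsilon_i\le2V$. Applying \eqref{anymean} to the two variables $X_A$ and $X_B$, conditionally on the others, and averaging, we get
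\begin{equation}\label{blocks}
\Delta(A,B)\gtrsim\sum_{I\cap A\ne\emptyset,\ I\cap B\ne\emptyset}\bbe T_I^2 .
\end{equation}

By \eqref{id1} and \eqref{blocks}, $\bbe J_1-H_\Phi(S)\gtrsim V$. By \eqref{cut}, Proposition~\ref{two} and Lemma~\ref{first}, for every $A$,
\begin{align*}
\bbe J_1-H_\Phi(S)&\gtrsim\bbe\,\theta\big(\bbe(T\mid X_A)-\bbe T\big)\;\bbe\,\theta\big(\bbe(T\mid X_{A^c})-\bbe T\big)\\
&\gtrsim\sum_{i\in A}e_i\sum_{j\notin A}e_j .
\end{align*}
The average of the last expression over all $A$ is $P/2$. This proves the first inequality in \eqref{chain}. The second one was noted after \eqref{id3}.

Next, $\bbe^{(j)}T-\bbe T$ differs from $\sum_{i\ne j}T_i$ by a term whose second moment is at most $V$. So Proposition~\ref{two} and Lemma~\ref{first} give
$$\Delta(\{j\}^c,\{j\})\lesssim\varepsilon_j+e_j\,\bbe\,\theta(\bbe^{(j)}T-\bbe T)\lesssim\varepsilon_j+e_j\Big(\sum_{i\ne j}e_i+V\Big).$$
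Summing over $j$ and using \eqref{id2} proves the third inequality.

For the last one, \eqref{id3} and \eqref{blocks} give $\bbe J_2\gtrsim V$. Call an index $i$ \emph{good} if $e_i>32\varepsilon_i$. The sum of the $e_i$ over the other indices is at most $64V$. Hence the pairs containing such an index contribute $\lesssim V$ to $P$.

Now let $i\ne j$ be good, and condition on all the variables except $X_i$ and $X_j$. The first order Hoeffding term of $T$ in $X_i$ becomes
$$T_i':=\bbe^{(j)}T-\bbe^{(i,j)}T=\sum_{I\ni i,\ I\not\ni j}T_I,$$
and $\bbe(T_i'-T_i)^2\le\varepsilon_i$. Moreover,
$$e_i\le4\,\bbe^{(i)}\theta(T_i')+4\,\bbe^{(i)}(T_i'-T_i)^2 .$$
By Markov's inequality, $\bbe^{(i)}(T_i'-T_i)^2\le e_i/8$, and hence $\bbe^{(i)}\theta(T_i')\ge e_i/8$, with probability at least $3/4$. The same holds with $i$ and $j$ exchanged. Also, $\bbe^{(i,j)}S\le4$ with probability at least $3/4$. These three events occur together with probability at least $1/4$, and so \eqref{anymean} gives $\Delta(\{i\},\{j\})\gtrsim e_ie_j$. Summing over the good pairs, we conclude that $P\lesssim\bbe J_2$.

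Finally, \eqref{twosided} follows by homogeneity.
\end{proof}

For the variance, every additive function achieves equality in \eqref{tens}. For $p<2$, only functions of a single variable do, and this is stable in the manner of the Friedgut-Kalai-Naor theorem \cite{FKN}, although $S$ is not assumed to be Boolean.

\begin{cor}\label{stab}
Under the assumptions of Theorem~\ref{power}, there is an index $i$ such that
$$\bbe\,\big|S-\bbe(S\mid X_i)\big|\lesssim\big(\bbe J_1-H_\Phi(S)\big)^{1/4}.$$
The exponent $1/4$ cannot be increased.
\end{cor}

\begin{proof}
Let $\delta$ be the bias. We may assume that $\delta\le1$. Choose $i$ with $e_i$ maximal, so that $(\sum_{j\ne i}e_j)^2\le2P$, and let $G=\bbe(T\mid X_i)$. By \eqref{norm}, Lemma~\ref{first} and \eqref{chain},
$$\|T-G\|_q^2\lesssim\bbe\theta(T-G)\lesssim\sqrt P+V\lesssim\sqrt\delta .$$
Since $S=T^q$ and $\|G\|_q\le\|T\|_q=1$, H\"older's inequality gives $\|S-G^q\|_1\lesssim\delta^{1/4}$. Moreover, $\|S-\bbe(S\mid X_i)\|_1\le2\|S-G^q\|_1$.

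For the optimality, take $S=(1+tX_1)(1+tX_2)$ with two fair signs. As $t\to0$, the bias is of order $t^4$, while the left-hand side equals $t$.
\end{proof}

\begin{rmk}\label{rem}
(i) Since $V$ is the Efron-Stein bias of $T$, the inequalities of all orders in \cite{BH}, applied to $T$, can be inserted into \eqref{chain}. They give upper and lower bounds on the bias of $H_\Phi(S)$, up to factors depending on $p$.

(ii) Let $S={\bf 1}_{\{X_1=X_2=X_3\}}$ with three fair signs, and let $\lambda=2^{1-p}$. Then
$$\bbe J_1-H_\Phi(S)=\frac{(1-\lambda)(2-\lambda)}4,\qquad\frac12\,\bbe J_2=\frac{3(1-\lambda)^2}4 .$$
So the constant $1/2$ of \eqref{varcase} fails for every $p<2$, and $C_p$ must grow at least like $1/(p-1)$ as $p\to1$. We do not determine its exact growth.

(iii) For the same $S$ and $\Phi(x)=x\log x$, extended by continuity to $0$,
\begin{equation}\label{shannon}
\bbe J_1-H_\Phi(S)=\frac{\log2}4,\qquad\bbe J_2=0 .
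\end{equation}
This is a familiar phenomenon. For a probability density, the bias is then Han's dual total correlation \cite{Han}, while $\bbe J_2$ is the sum of the mutual informations of two coordinates given all the others.
\end{rmk}

\section{General $\Phi$-Entropies}

Let us say that $\Phi$ has \emph{property} (J) if there is a constant $C$ such that
$$\bbe J_1-H_\Phi(S)\le C\,\bbe J_2$$
for all $n$, all independent $X_1,\dots,X_n$, and all $S$ with values in a compact subset of $(0,\infty)$.

Both sides are positive averages of the same quadratic form. Indeed, let $\Phi$ be $C^4$, and let $S=\bbe S+S_1+S_2+S_{12}$ be a function of two variables. For $s,t\in[0,1]$, set
$$x=\bbe S+sS_1+tS_2+stS_{12},\qquad h=S_{12},\qquad k=\partial_sx\,\partial_tx .$$
The function $\bbe\,\Phi(x)$ has zero $s$-derivative at $s=0$ and zero $t$-derivative at $t=0$. Taylor's formula in each variable thus gives
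\begin{equation}\label{taylor}
H^{(1,2)}S=\int_0^1\!\!\int_0^1(1-s)(1-t)\,\bbe\,Q_\Phi(x,h,k)\,ds\,dt,
\end{equation}
where
$$Q_\Phi(x,h,k)=2\Phi''(x)h^2+4\Phi'''(x)hk+\Phi^{(4)}(x)k^2 .$$
When $\Phi''>0$, the concavity of $(1/\Phi'')^\gamma$, $\gamma>0$, is equivalent to $\Phi''\Phi^{(4)}\ge(\gamma+1)(\Phi''')^2$. For $\gamma=1$, this says exactly that $Q_\Phi\ge0$. For $\gamma>1$, it bounds the absolute value of the middle term of $Q_\Phi$ by $\sqrt{2/(\gamma+1)}$ times the sum of the other two. Then, with constants depending only on $\gamma$,
\begin{equation}\label{diag}
Q_\Phi(x,h,k)\asymp\Phi''(x)h^2+\Phi^{(4)}(x)k^2 .
\end{equation}

\begin{thm}\label{general}
Let $\Phi$ be $C^4$ on $(0,\infty)$, with $\Phi''>0$. Assume that $(1/\Phi'')^\gamma$ is concave for some $\gamma>1$, and that, for some $\beta<3$ and $L\ge1$,
\begin{equation}\label{reg}
L^{-1}(x/y)^\beta\,\Phi^{(4)}(x)\le\Phi^{(4)}(y)\le L\,\Phi^{(4)}(x),\qquad0<x\le y .
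\end{equation}
Then \eqref{twosided} holds with a constant depending only on $\gamma$, $\beta$ and $L$. In particular, $\Phi$ has property {\rm(J)}.
\end{thm}

\begin{proof}
Fix $p\in(1,2)$ such that $\beta<4-p$. Below, the constants depend only on $p$, $\gamma$, $\beta$ and $L$. By \eqref{id2}, \eqref{id3} and \eqref{taylor}, there are finite positive measures $\Lambda$ and $\Lambda'$, compactly supported and depending on $S$ but not on $\Phi$, such that
$$\bbe J_1-K_1=\int Q_\Phi\,d\Lambda,\qquad\bbe J_2=\int Q_\Phi\,d\Lambda' .$$
Consider the inequality
\begin{equation}\label{weights}
\int\big(a(x)h^2+b(x)k^2\big)\,d\Lambda\le C\int\big(a(x)h^2+b(x)k^2\big)\,d\Lambda' .
\end{equation}
Theorem~\ref{power} applied to $S+t$, together with \eqref{diag} for $(x+t)^p$, shows that \eqref{weights} holds for
$$(a,b)=\big((x+t)^{p-2},(x+t)^{p-4}\big),$$
with $C$ independent of $t>0$. Multiplying by $t^{2-p}$ and letting $t\to\infty$, we see that it also holds for $(a,b)=(1,0)$. It therefore holds for every positive mixture of these pairs. In view of \eqref{diag}, it is enough to find a mixture with $a\asymp\Phi''$ and $b\asymp\Phi^{(4)}$.

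A positive concave function on $(0,\infty)$ is non-decreasing. So $\Phi''$ is non-increasing. It is also convex, and hence
\begin{equation}\label{twice}
\Phi''(x)=\Phi''(\infty)+\int_x^\infty(y-x)\,\Phi^{(4)}(y)\,dy .
\end{equation}
Let $\omega(x)=\sup_{y\ge x}\Phi^{(4)}(y)$. By \eqref{reg}, $\omega\asymp\Phi^{(4)}$, and then $\omega(\infty)=0$ by \eqref{twice}. Let $\sigma(dt)=-t^{4-p}\,d\omega(t)$. By Fubini's theorem,
\begin{align*}
b(x):=\int(x+t)^{p-4}\sigma(dt)&\asymp-\int\min(1,t/x)^{4-p}\,d\omega(t)\\
&=(4-p)\,x^{p-4}\int_0^xt^{3-p}\,\omega(t)\,dt\asymp\omega(x).
\end{align*}
The last step uses $\omega(x)\le\omega(t)\le L^2(x/t)^\beta\omega(x)$ for $t\le x$, and $\beta<4-p$. Since $\int_x^\infty(y-x)(y+t)^{p-4}dy$ is a constant multiple of $(x+t)^{p-2}$, \eqref{twice} now gives
$$a(x):=\Phi''(\infty)+\int(x+t)^{p-2}\sigma(dt)\asymp\Phi''(x),$$
which completes the proof.
\end{proof}

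Call $\Phi$ and $\tilde\Phi$ \emph{equivalent} if $\tilde\Phi''/\Phi''$ is bounded away from $0$ and $\infty$. Their entropies $H_\Phi$ and $H_{\tilde\Phi}$ then agree up to constant factors. Modulo this equivalence, property (J) can be characterized without any additional regularity.

\begin{thm}\label{charac}
For an admissible $\Phi$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Phi$ is equivalent to an admissible function with property {\rm(J)}.
\item[\rm(b)] For some $\alpha<1$, the function $x^\alpha\Phi''(x)$ is non-decreasing.
\item[\rm(c)] There is no sequence $(x_m)$ in $(0,\infty)$ such that $\Phi''(x_mx)/\Phi''(x_m)\to1/x$ for all $x\in(0,1]$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\psi=1/\Phi''$. It is concave and positive, so that $x\psi'(x)\le\psi(x)$ wherever $\psi$ is differentiable. Condition (b) says that $x\psi'\le\alpha\psi$ almost everywhere. If it fails, there are points $x_m$ with $x_m\psi'(x_m)/\psi(x_m)=1-\delta_m\to1$. By concavity,
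\begin{equation}\label{squeeze}
x\le\frac{\psi(x_mx)}{\psi(x_m)}\le\delta_m+(1-\delta_m)x,\qquad0<x\le1,
\end{equation}
and so (c) fails. Thus (c) implies (b).

Next, we show that property (J) implies (b). If (b) fails, then by \eqref{squeeze} the functions $\Phi(x_mx)/(x_m^2\Phi''(x_m))$ converge to $x\log x$ on $(0,1]$, after adding suitable affine functions. If $\Phi$ has property (J), they all have it with the same constant. Apply it to $S=\eta+(1-\eta){\bf 1}_{\{X_1=X_2=X_3\}}$, with three fair signs. Letting $m\to\infty$, and then $\eta\to0$, contradicts \eqref{shannon}.

Assume now that (a) holds. The equivalent function then satisfies (b). So there are $C$ and $\alpha<1$ such that $\Phi''(yx)/\Phi''(y)\le Cx^{-\alpha}$, for all $y>0$ and $x\le1$. This implies (c).

Finally, assume (b), and choose $\kappa$ with $\max(\alpha,0)<\kappa<1$. Define $\tilde\Phi$ by
$$\tilde\Phi''(x)=\Phi''(\infty)-\int_0^\infty\left(\frac t{x+t}\right)^{\kappa}d\Phi''(t).$$
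As in the previous proof, Fubini's theorem gives
$$\tilde\Phi''(x)\asymp\kappa x^{-\kappa}\int_0^xt^{\kappa-1}\Phi''(t)\,dt\asymp\Phi''(x),$$
since $\Phi''(x)\le\Phi''(t)\le(x/t)^\alpha\Phi''(x)$ for $t\le x$. The form $Q_{\tilde\Phi}$ is a positive mixture of the forms associated with $x^2$ and with $(x+t)^{2-\kappa}$, $t>0$. It is therefore non-negative, so $\tilde\Phi$ is admissible. By \eqref{varcase}, Theorem~\ref{power} and \eqref{taylor}, $\tilde\Phi$ has property (J).
\end{proof}

\begin{rmk}
(i) For $p_0>1$, the functions $x^p$, $p_0\le p\le2$, satisfy the assumptions of Theorem~\ref{general} with common parameters. Hence the best constant in \eqref{twosided} stays bounded as $p\to2$.

(ii) Theorem~\ref{general} applies whenever $\Phi$ is $C^4$ and $\lambda\le-x^2\psi''/\psi\le1/\lambda$ for some $\lambda>0$, where again $\psi=1/\Phi''>0$. Indeed, $\psi^{1+\lambda}$ is then concave and $\Phi^{(4)}\asymp1/(x^2\psi)$. Moreover, $\psi(x)-x\psi'(x)\ge-\int_0^xt\psi''(t)\,dt\ge\lambda\psi(x)$, so that \eqref{reg} holds with $\beta=3-\lambda$.

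(iii) We do not know whether every admissible $\Phi$ satisfying (b) has property (J) itself, without passing to an equivalent function.
\end{rmk}

\section{Higher Orders}

By \eqref{moeb} and inclusion-exclusion, $H_\Phi(S)=\sum_{l=1}^n(-1)^{l+1}\bbe J_l/l!$ for every $\Phi$. Let
$$R_k:=(-1)^{k+1}\Big(H_\Phi(S)-\sum_{l=1}^{k-1}\frac{(-1)^{l+1}}{l!}\,\bbe J_l\Big)$$
be the remainder of order $k$, so that $R_2$ is the bias. For the variance, $0\le R_k\le\bbe J_k/k!$ for all $k$ \cite{BH}. The loss of higher order positivity for other $\Phi$ was observed in \cite{DH}. The next result shows that, in contrast with order two, allowing a constant does not help.

\begin{thm}\label{higher}
Let $\Phi$ be admissible and not a quadratic polynomial, and let $k\ge3$. There is a function $S$ of $k+1$ independent, finitely valued random variables such that $\bbe J_k=0$ and $R_k<0$. Hence neither $R_k\ge0$ nor any bound $|R_k|\le C\,|\bbe J_k|$ holds in general.
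\end{thm}

\begin{proof}
The function $\Phi''$ is convex. It is not affine, since the reciprocal of a non-constant positive affine function is not concave. Choose $c>0$ such that $\Phi''$ is not affine in any neighborhood of $c$, and let $0<\varepsilon\le c/4$. The fourth difference
$$d=\Phi(c+2\varepsilon)-4\Phi(c+\varepsilon)+6\Phi(c)-4\Phi(c-\varepsilon)+\Phi(c-2\varepsilon)$$
is then positive, being the integral of the second differences of $\Phi''$ at $c+t$ against $(\varepsilon-|t|)_+\,dt$.

Take three fair signs, and let $F_3=c+2\varepsilon X_1$ if $X_3=1$, and $F_3=c+2\varepsilon X_2$ otherwise. Then $H^{(1,2)}F_3=0$ and $\bbe^{(3)}F_3=c+\varepsilon(X_1+X_2)$. So, by \eqref{iter}, $H^{(1,2,3)}F_3=-d/4<0$. Given $F_l$ with $H^{(1,\dots,l)}F_l<0$, let $F_{l+1}=c+X_{l+1}(F_l-c)$, where $X_{l+1}\in\{0,1\}$ has mean $\pi$. Again by \eqref{iter},
$$H^{(1,\dots,l+1)}F_{l+1}=\pi H^{(1,\dots,l)}F_l-H^{(1,\dots,l)}\big(c+\pi(F_l-c)\big).$$
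The last term is $O(\pi^2)$, so the left-hand side is negative for small $\pi$. We thus obtain $F_k$, with values in $[c-2\varepsilon,c+2\varepsilon]$, such that $\eta:=-H^{(1,\dots,k)}F_k>0$. By \eqref{moeb}, $\eta=O(\varepsilon^2)$.

Now let $\sigma_1,\dots,\sigma_{k+1}$ be further independent fair signs. Take as variables the pairs $(X_i,\sigma_i)$, $i\le k$, together with $\sigma_{k+1}$, and let
$$S=F_k+t\,\sigma_1\cdots\sigma_{k+1},\qquad0\le t\le c/4 .$$
The function $\delta(t)=\bbe\,\Phi(S)-\bbe\,\Phi(F_k)$ is continuous and vanishes at $0$, while $\delta(c/4)$ is bounded below by a positive number independent of $\varepsilon$. So, for $\varepsilon$ small enough, there is a $t$ with $\delta(t)=\eta/(k+1)$.

Since $\bbe^{(A)}S=\bbe^{(A)}F_k$ for every $A\ne\emptyset$, \eqref{moeb} gives $\bbe H^{(I)}S=\bbe H^{(I)}F_k+\delta(t)$. Moreover, $\bbe H^{(I)}F_k=0$ whenever $k+1\in I$. Therefore
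$$\frac{\bbe J_k}{k!}=-\eta+(k+1)\delta(t)=0,\qquad R_k=\frac{\bbe J_k}{k!}-\frac{\bbe J_{k+1}}{(k+1)!}=-\delta(t)<0,$$
as claimed.
\end{proof}

\end{document}
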